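\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Antiderivatives and $\cC^k$-approximation with rational functions
of several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost in rational approximation because rational
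functions are not closed under integration. If a H\"older continuous function
of $d\geq2$ variables is approximated at rate $n^{-s}$ by rational functions
of degree $n$, then its antiderivative in one variable is approximated at rate
$n^{-\min(s,(s+1)/2)}$, up to logarithms, and this exponent is optimal. If a
function of smoothness $\beta>k$ and its derivatives up to order $k$ are
separately approximated at rate $n^{-s}$, $s\geq\beta$, then the exponent that
can be guaranteed in the $\cC^k$-norm is $\max(1/2,1-k/\beta)\,s$, up to an
additive error of at most $3k$, in every dimension $d\geq2$. For $d=1$ there
is no loss in the exponent. The approximants are built from weighted Bergman
kernels.
\end{abstract}

\section{Introduction}
Since Newman's theorem on the absolute value \cite{Newman}, it has been known
that rational functions can converge much faster than polynomials. This is the
basis of the expressivity results for rational neural networks in
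\cite{Telgarsky,BNT,TT}. In one variable there is a detailed theory, see
\cite{PP,Peller}. Much less is known in several variables. DeVore and Yu
\cite{DY} obtain rates for Sobolev classes, Dolzhenko and Danchenko \cite{DD}
deduce differentiability from rates, and Boull\'e, Herremans and Huybrechs
\cite{BHH} treat singularities along curves.

In model learning and optimal control one needs a single approximant that
reproduces a function together with its derivatives. Holler and Morina
\cite{HM} study this problem for rational functions. For functions of H\"older
smoothness $\beta>2$ they obtain a $\cC^1$-error of order $N^{-(\beta-1)}$ with
degree $N^{d+\eps}$, and they ask for lower degrees and for results in $\cC^k$.
They also point out the basic obstacle. With polynomials, one approximates the
derivative and integrates. The antiderivative of a rational function, however,
need not be rational.

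This leaves open whether the obstacle concerns only a method of proof or the
rates themselves. The question matters exactly for those functions for which
rational approximation is faster than their smoothness would suggest. Suppose
that a function and its partial derivatives are each well approximated by
rational functions. \emph{How well can they be approximated by one rational
function and its derivatives?} We are not aware of an earlier answer in several
variables.

\paragraph{Contributions.}
We show that the obstacle is real as soon as there are two variables, and that
its size is independent of the dimension. At high accuracy,
\emph{integration squares the degree}. The reason can be seen from the Chebyshev
polynomials $T_n$. A narrow ridge along the curve $t=T_n(x)$ with height
$T_n(t)$ is described by a rational function of degree $\cO(n)$, whereas its
integral in $t$ oscillates like $T_{n^2}(x)$. The main work is to prove that
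nothing worse can happen (Lemma \ref{lem:int}).

Theorem \ref{thm:anti} gives the exact exponent $\min(s,(s+1)/2)$ for
antiderivatives. Theorem \ref{thm:ck} determines the fraction
$\max(1/2,1-k/\beta)$ of the exponent that survives in the $\cC^k$-norm, for all
$d\geq2$, $k\geq1$ and $\beta>k$. In this second theorem the additive constant
is bounded but not determined.

We use H\"ormander's $L^2$-estimates, Berezin's transform \cite{Berezin},
Demailly's approximation of plurisubharmonic functions \cite{Dem92}, and the
decay of Bergman kernels in the metric of the weight, an idea found in
\cite{Delin,BC}. A qualitative link between such metrics and rational
approximation appears in the work of Duval and Sibony \cite{DS}. The univariate
part of Theorem \ref{thm:ck} is a short consequence of the theorem of Peller and
Semmes and is included for comparison.

\paragraph{Structure of the paper.}
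Section \ref{sec:aux} contains the smoothing and integration lemmas and the
example behind the lower bounds. Antiderivatives are treated in Subsection
\ref{sub:anti}, the $\cC^k$-norm in Subsection \ref{sub:ck}, and consequences
for networks in Subsection \ref{sub:nets}.

\section{Auxiliary results}\label{sec:aux}
Let $\Omega=[0,1]^d$. For $\beta>0$, the space $\cH^\beta$ consists of the
functions whose derivatives of order $\ell=\lceil\beta\rceil-1$ are H\"older
continuous on $\Omega$ with exponent $\beta-\ell$. The corresponding seminorm is
$|\cdot|_\beta$. The constants $c,C>0$ may change from line to line. We use
Jackson's theorem, and the inequalities of Markov and Nikolskii
\[
\|\partial_iP\|_1\leq CN^2\|P\|_1,\qquad \|P\|_\infty\leq CN^{2d}\|P\|_1
\]
for polynomials of degree at most $N$ on $\Omega$, see \cite{DL}.

\begin{definition}[Rational approximation]
For real $n>0$, let $\cR_n$ be the set of quotients $p/q$ of real polynomials of
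total degree at most $n$ with $q>0$ on the cube under consideration. We put
\[
E_n^k(f)=\inf_{r\in\cR_n}\|f-r\|_{\cC^k(\Omega)},\qquad E_n(f)=E_n^0(f).
\]
\end{definition}

\begin{remark}[Degree]
Degrees at most add under sums and products. If $r\in\cR_n$ and $|\alpha|\leq k$,
then $\partial^\alpha r\in\cR_{(k+1)n}$. Since $pq/(q^2+\eta)\to p/q$ in
$\cC^k(\Omega)$ as $\eta\downarrow0$, requiring positive denominators on all of
$\R^d$, as in \cite{HM}, at most doubles the degree.
\end{remark}

\begin{remark}[Two classical approximations]\label{rem:classical}
(a) If $\psi$ is a Schwartz function on $\R$, then $\psi(\tan(\vartheta/2))$ is
smooth and periodic. Its Fourier sums give rational functions of degree $2l$
that approximate $\psi$ and any fixed number of its derivatives uniformly on
$\R$, faster than any power of $1/l$.

(b) Let $L=\log(1/\eps)$. Apply the trapezoidal rule with step $c/L$, truncated
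at $|v|\leq CL$, to
$\log w=\int_\R\big(\frac{e^v}{e^v+1}-\frac{e^v}{e^v+w}\big)\dx v$.
The integrand is holomorphic for $|\im v|<\pi$. We obtain a rational function of
degree $\cO(L^2)$ that approximates $\log w$ with error $\eps$ on
$[\eps^A,\eps^{-A}]$, for any fixed $A$.
\end{remark}

For a polynomial $P:\R^d\to\R^m$, let $|\nabla^jP|$ be the Euclidean norm of the
tensor of its $j$-th derivatives. We call $y\in\R^d$ \emph{$\tau$-regular} for
$P$ if $|\nabla^jP(y)|\leq\tau^{-j}|P(y)|$ for all $j$. Taylor's formula then
gives
\begin{equation}\label{eq:regular}
|P(y+z)-P(y)|\leq(e^{|z|/\tau}-1)|P(y)|\qquad\text{for }z\in\C^d.
\end{equation}

\begin{lemma}\label{lem:regular}
If $P$ has degree at most $N$, then the points that are not $\tau$-regular
occupy at most a fraction $C_dN^3\tau/\ell$ of any axis-parallel cube of side
$\ell$.
\end{lemma}
\begin{proof}
Let $h$ be a scalar univariate polynomial of degree at most $N$. If
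$|h'(t)|>|h(t)|/\tau$, then $t$ lies within $N\tau$ of a complex zero of $h$.
Hence such $t$ form a set of measure at most $2N^2\tau$. For vector-valued $h$
the measure is at most $4N^2\tau$. Indeed, if $\lambda$ is a standard Gaussian
vector, then by symmetry the inequality at $t$ passes from $h$ to
$\lambda\cdot h$ with probability at least $1/2$.

At a point that is not $\tau$-regular, we have
$|\partial_i\nabla^jP|>|\nabla^jP|/(\sqrt d\,\tau)$ for some $i\leq d$ and
$j<N$. Fubini's theorem and summation over $i,j$ complete the proof.
\end{proof}

The next lemma converts approximation of values into approximation of
derivatives. It rests on the fact that averaging the numerator and the
denominator separately does not increase the degree.

\begin{lemma}\label{lem:smooth}
Let $\beta>k\geq0$, $g\in\cH^\beta$, $N\geq1$ and $0<\delta\leq1$. Suppose that
$r\in\cR_N$ satisfies $r=g+e_1+e_2$. Then, with $C=C(d,k,\beta)$,
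\[
E^k_{CN}(g)\leq C\Big(\frac N\delta\Big)^k
\Big(\|e_1\|_\infty+\Big(\frac{N^2}\delta\Big)^d\|e_2\|_1
+\delta^\beta|g|_\beta\Big).
\]
\end{lemma}
\begin{proof}
Let $\rho_0(w)=(1-w^2)_+^M$ with $M=k+1+\lceil bN\rceil$. If $b$ is large, then
every polynomial $Q\geq0$ on $[-1,1]$ of degree $\cO(N)$ satisfies
\begin{equation}\label{eq:weight}
\int Q\,|\rho_0^{(j)}|\leq CN^j\int Q\rho_0\qquad\text{for }j\leq k.
\end{equation}
Indeed, $|\rho_0^{(j)}|\leq CN^j(1-w^2)^{M-k}$, which suffices for $|w|\leq1/2$.
For $|w|\geq1/2$ we use $1-w^2\leq3/4$ and
\[
\max_{[-1,1]}Q\leq C_0^N\int_{-1/4}^{1/4}Q\leq C_0^N(16/15)^M\int Q\rho_0,
\]
where the first inequality follows by Legendre expansion on $[-1/4,1/4]$. It
remains to choose $b$ so that $C_0^N(4/5)^M\leq1$.

Put $\rho(u)=\prod_i\rho_0(4u_i-1)$, which is supported in $[0,1/2]^d$. Fix a
tensor grid $\Gamma\subset[0,1/2]^d$ whose Lagrange polynomials $\ell_\gamma$
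reproduce all polynomials of degree less than $\beta$. Write $r=p/q$ and
$Q(y)=\prod_{\gamma\in\Gamma}q(y+\delta\gamma)$. For $x\in\Omega$ define
\[
Se(x)=\frac{\int\sum_\gamma\ell_\gamma(x-u)\,e(y+\delta\gamma)\,Q(y)\rho(u)\dx u}
{\int Q(y)\rho(u)\dx u},\qquad y=(1-\delta)x+\delta u.
\]
The points $y+\delta\gamma$ lie in $\Omega$, within $\sqrt d\,\delta$ of $x$. We
have $Sr\in\cR_{CN}$. Since $x=y+\delta(x-u)$, the operator $S$ reproduces
polynomials of degree less than $\beta$.

Take $y$ as the variable of integration. Then derivatives in $x$ fall only on
$\ell_\gamma$ and $\rho$. Applying \eqref{eq:weight} in each coordinate and the
quotient rule, we obtain $|\partial^\alpha Se(x)|\leq C(N/\delta)^k\sup|e|$ for
$|\alpha|\leq k$, with the supremum taken within $\sqrt d\,\delta$ of $x$. By
Nikolskii's inequality for $Q\,\partial^\alpha\rho$, the supremum may be replaced
by $C(N^2/\delta)^d\|e\|_1$. Finally, let $\pi$ be the Taylor polynomial of $g$
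at $x$ of degree $\lceil\beta\rceil-1$. Then
$\partial^\alpha(Sr-g)(x)=\partial^\alpha S(e_1+e_2+g-\pi)(x)$, and the assertion
follows.
\end{proof}

The integral of a rational function depends on which of its poles lie above the
real axis. The following lemma shows that this splitting is determined by the
relative positions of the poles, even if some of them are very close to the
axis.

\begin{lemma}\label{lem:roots}
Let $(u_j)_{j\leq m}$ and $(u_j')_{j\leq m}$ be two families of complex numbers,
each invariant under conjugation as a multiset. Put $h_j=u_j'-u_j$. Assume that
$|\im u_j|\geq\eta>0$ for all $j$ and
\begin{equation}\label{eq:roots}
\sum_{j,l}\frac{|h_j-h_l|^2}{\eta^2+|u_j-u_l|^2}\leq\frac1{100}.
\end{equation}
Then $\im u_j$ and $\im u_j'$ have the same sign for every $j$.
\end{lemma}
\begin{proof}
Choose involutions $\iota,\iota'$ of the indices with
$u_{\iota l}=\overline{u_l}$ and $u'_{\iota'l}=\overline{u'_l}$. Fix $j$, let $O$
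be its orbit under the group they generate, and let $D\geq2\eta$ be the diameter
of $\{u_l:l\in O\}$. The sum $\sum_Oh_l$ is real. After a real translation of
$u'$ we may assume that it vanishes. Then
\[
2|O|\sum_{l\in O}|h_l|^2=\sum_{l,l'\in O}|h_l-h_{l'}|^2\leq\frac{2D^2}{100},
\qquad\text{so}\qquad\sum_{l\in O}|h_l|\leq\frac D{10}.
\]
For $\pi=\iota'\iota$ we have $u_{\pi l}-u_l=\overline{h_{\iota l}}-h_{\pi l}$.
Hence $|u_l-u_j|\leq D/5$ for all $l$ in the $\pi$-cycle $O_1$ of $j$. Since
$O=O_1\cup\iota O_1$, it follows that $D\leq2|\im u_j|+2D/5$. Thus
$|\im u_j|\geq3D/10>|h_j|$.
\end{proof}

We next produce rational functions from plurisubharmonic weights. We use two
forms of H\"ormander's theorem for a pseudoconvex open set $X\subset\C^d$, see
\cite[Theorem 4.4.2]{Hor} and \cite[Chapter VIII]{DemBook}. Let $\omega$ be a
$\bar\partial$-closed $(0,1)$-form. Whenever the respective right-hand side is
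finite, $\bar\partial u=\omega$ has a solution with
\begin{align}
\int_X|u|^2e^{-\varphi}(1+|z|^2)^{-2}&\leq\int_X|\omega|^2e^{-\varphi},
\label{eq:H1}\\
\intertext{if $\varphi$ is plurisubharmonic, and a solution with}
\int_X|u|^2e^{-\Phi}&\leq\int_X|\omega|_\Phi^2\,e^{-\Phi},\label{eq:H2}
\end{align}
if $\Phi$ is smooth and strictly plurisubharmonic. Here $|\cdot|_\Phi$ refers to
the Levi form $\sum\Phi_{j\bar l}\,\xi_j\bar\xi_l$. We write $\dist_\Phi$ for the
path distance on $X$ defined by this form.

\begin{lemma}\label{lem:bergman}
Let $X=\{z\in\C^d:\Delta(z)\neq0\}$ for a nonzero polynomial $\Delta$. Let
$\Phi_0$ be plurisubharmonic on $X$, with $\Phi_0-N\log(1+|z|^2)$ bounded above,
and put $\Phi=\Phi_0+(d+2)\log(1+|z|^2)$. Let $Y\subset\Omega$ be compact and
nonempty, and let $0<\varrho\leq1$. Assume that, for each $y\in Y$, the complex
ball $B_y$ of radius $\varrho$ about $y$ lies in $X$ and that
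$|\Phi_0-\Phi_0(y)|\leq1$ on $B_y$. Then the following holds, with constants
depending only on $d$.
\begin{itemize}
\item[(i)] There is a real polynomial $K$ of degree at most $2N+4$ such that
$c\varrho^2\leq Ke^{-\Phi_0}\leq C\varrho^{-2d}$ on $Y$.
\item[(ii)] Suppose also that $\Phi_0$ is smooth and that
$\dist_\Phi(\cdot,y)\leq1$ on each $B_y$. Let $\Theta\geq1$, and let $G$ be
holomorphic with $|G|\leq M$ on $\{\dist_\Phi(\cdot,Y)<\Theta+2\}$. Then there is
$R\in\cR_{2N+4}$ with $|R|\leq M$ on $\Omega$ and
\[
|R-\re G|\leq CM\varrho^{-2d-2}e^{-\Theta/2}\qquad\text{on }Y.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ be the space of holomorphic functions in $L^2(X,e^{-\Phi})$, and let
$\Pi$ be the orthogonal projection onto $H$. The elements of $H$ are locally
square integrable in $\C^d$, so they extend across $\{\Delta=0\}$. By the growth
of $\Phi$ they are polynomials of degree at most $N+2$. For an orthonormal basis
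$(p_i)$ of $H$, put $K_x=\sum_i\overline{p_i(x)}\,p_i$ and
$K(x)=\|K_x\|^2=\sum_i|p_i(x)|^2$ for $x\in\R^d$.

(i) Fix $y\in Y$ and put $v=e^\Phi1_{B_y}/|B_y|$. By the mean value property,
$\langle h,v\rangle=h(y)$ whenever $h$ is holomorphic on $B_y$. Hence
$K_y=\Pi v$ and
\[
K(y)\leq\|v\|^2\leq C\varrho^{-2d}e^{\Phi_0(y)}.
\]
Take a cutoff $\chi$ supported in $B_y$, equal to $1$ on the ball of half the
radius, with $|\bar\partial\chi|\leq C/\varrho$. Solve
$\bar\partial u=\bar\partial\chi$ by \eqref{eq:H1} with
$\varphi=\Phi_0+2d\log|z-y|$. Finiteness of the integral forces $u(y)=0$. Thus
$h=\chi-u\in H$ satisfies $h(y)=1$ and $\|h\|^2\leq C\varrho^{-2}e^{-\Phi_0(y)}$.
Since $K(y)\geq\|h\|^{-2}$, this proves (i).

(ii) Fix $y\in Y$ and put $\psi=\frac12\min(\dist_\Phi(\cdot,y),\Theta)$, so that
$|\bar\partial\psi|_\Phi\leq1/4$. By \eqref{eq:H2},
\[
\|(1-\Pi)(e^{\pm\psi}h)\|\leq\tfrac14\|e^{\pm\psi}h\|\qquad\text{for }h\in H.
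\]
In particular, $h\mapsto\Pi(e^{-\psi}h)$ is injective on $H$ and hence bijective.
Choose $h$ with $\Pi(e^{-\psi}h)=\Pi(e^\psi K_y)$. Both $e^{-\psi}h$ and
$e^\psi K_y$ form an angle of at most $\pi/6$ with this common projection.
Therefore
\[
\tfrac12\|e^\psi K_y\|\,\|e^{-\psi}h\|\leq\re\langle K_y,h\rangle
=\re\langle v,h\rangle\leq\|e^\psi v\|\,\|e^{-\psi}h\|,
\]
and so $\|e^\psi K_y\|\leq C\|v\|$.

Let $\tilde G=G\cdot\min\big(1,(\Theta+1-\dist_\Phi(\cdot,Y))_+\big)$, extended
by zero. Then $|\bar\partial\tilde G|_\Phi\leq M$, and $\psi=\Theta/2$ on the
support of $\bar\partial\tilde G$. By \eqref{eq:H2}, the function
$w=(1-\Pi)(\tilde GK_y)$ satisfies $\|w\|\leq CMe^{-\Theta/2}\|v\|$. It is
holomorphic on $B_y$, so
\[
|G(y)K(y)-\langle\tilde GK_y,K_y\rangle|=|w(y)|=|\langle w,v\rangle|
\leq CMe^{-\Theta/2}\|v\|^2.
\]
Now $\re\langle\tilde GK_x,K_x\rangle$ is a polynomial in $x\in\R^d$ of degree at
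most $2N+4$ and modulus at most $MK(x)$. In view of (i), we may take for $R$ its
quotient by $K(x)+\eta$, with $\eta>0$ sufficiently small.
\end{proof}

We can now prove the central estimate. It requires no bounds on derivatives or
coefficients.

\begin{lemma}\label{lem:int}
Let $n\geq2$, let $r\in\cR_n$ on $[0,1]^{d+1}$ satisfy $|r|\leq1$, and put
$I(x)=\int_0^1r(x,t)\dx t$. Let $0<\eps\leq1/n$ and $L=\log(1/\eps)$. Then, with
constants depending only on $d$:
\begin{itemize}
\item[(i)] There is $R\in\cR_{Cn^2L^5}$ with $\|I-R\|_1\leq C\eps$.
\item[(ii)] For $1\leq m\leq1/\eps$ there is $R\in\cR_{CnmL^3}$ with
$R=I+e_1+e_2$, where $\|e_1\|_\infty\leq CL/m$ and $\|e_2\|_1\leq C\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $\eps$ is small. We first replace $r$ by a difference of
logarithms, which yields (ii). For (i), we then construct a weight from the roots
of the resulting polynomials.

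\paragraph{Passing to logarithms.}
Write $r=p/q$. Let $E$ be a Taylor polynomial of $\exp$ of degree $\ell=\cO(L)$
with $|\log E(w)-w|\leq\eps$ on $[-1,1]$. The polynomials $a_0=q^\ell$ and
$a_1=q^\ell E(r)$ are positive on the cube and have degree at most
$D=n\ell\leq\eps^{-2}$. With $\delta=\eps^5$, put
\[
A_i(\zeta)=\int_{[0,1]^{d+1}}a_i((1-\delta)\zeta+\delta u)\dx u,\qquad i=0,1.
\]
For $\zeta\in[0,1]^{d+1}$, the quotient $A_1/A_0$ is a weighted mean of $E(r)$
over a cube of side $\delta$ containing $\zeta$. In particular
$|\log(A_1/A_0)|\leq2$. If $\zeta$ is $\eps^4$-regular for $(p,q)$, then $r$
varies by at most $C\eps$ on this cube, by \eqref{eq:regular}. The other points
have measure at most $C\eps$, by Lemma \ref{lem:regular}. Hence
\begin{equation}\label{eq:logs}
\|I-(\varphi_1-\varphi_0)\|_1\leq C\eps,\qquad\text{where}\quad
\varphi_i(z)=\int_0^1\log|A_i(z,t)|\dx t.
\end{equation}
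Markov's inequality gives $|\partial^\alpha A_i|\leq(CD^2/\delta)^{|\alpha|}A_i$
on the cube. Consequently,
\begin{equation}\label{eq:zerofree}
\Big|\frac{A_i(\zeta+w)}{A_i(\zeta)}-1\Big|\leq\eps^{-10}|w|
\qquad\text{for }\zeta\in[0,1]^{d+1},\ w\in\C^{d+1},\ |w|\leq\eps^{10}.
\end{equation}

\paragraph{Proof of (ii).}
We may take $m$ to be a power of $2$. The $\varphi_i$ are plurisubharmonic on
$\C^d$. For $\mu=1,2,4,\dots,m$, apply Lemma \ref{lem:bergman}(i) with
$\Phi_0=\mu\varphi_i$, $N=\mu D$, $X=\C^d$, $Y=\Omega$ and $\varrho=\eps^{12}$.
This is permitted by \eqref{eq:zerofree}. The quotient $W_\mu$ of the two
resulting polynomials has degree $\cO(\mu D)$ and satisfies
\[
|\log W_\mu-\mu(\varphi_1-\varphi_0)|\leq CL\qquad\text{on }\Omega.
\]
Thus $\varphi_1-\varphi_0$ differs by at most $CL/m$ from
\[
\frac1m\log W_m=\log W_1+\sum_{\mu<m}\frac1{2\mu}\log\frac{W_{2\mu}}{W_\mu^2}.
\]
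All arguments of logarithms on the right lie in $[\eps^C,\eps^{-C}]$. Remark
\ref{rem:classical}(b) gives a rational function of degree $\cO(mDL^2)$ within
$C\eps$ of this sum. With \eqref{eq:logs}, this proves (ii).

\paragraph{A formula in terms of roots.}
Remark \ref{rem:classical}(b) also applies to $\log(A_1(x,1)/A_0(x,1))$. For (i)
it therefore suffices to approximate
\[
J(x)=\int_0^1\log\frac{A(x,t)}{A(x,1)}\dx t,\qquad A\in\{A_0,A_1\},
\]
with $L^1$-error $C\eps$. The polynomial
$\hat A(z,u)=(1+u^2)^DA\big(z,u^2/(1+u^2)\big)$ is even in $u$, of degree $2D$,
with leading coefficient $a(z)=A(z,1)$. Denote its roots by
$u_1(z),\dots,u_{2D}(z)$. For $x\in\Omega$ they are invariant under conjugation,
and \eqref{eq:zerofree} gives
\[
\eta\leq|\im u_j(x)|\leq|u_j(x)|\leq1/\eta,\qquad\eta=c\eps^{10}.
\]
Moreover, $A(x,t)=a(x)\prod_{\im u_j>0}(t-(1-t)u_j^2)$. Integration yields
\begin{equation}\label{eq:J}
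J(x)=\sum_{\im u_j(x)>0}\Lambda(-iu_j(x)),\qquad
\Lambda(w)=\frac{2w^2\log w}{w^2-1}-1.
\end{equation}
The function $\Lambda$ is holomorphic for $|\arg w|<3\pi/4$, and there
$|\Lambda(w)|\leq C(1+\log_+|w|)$.

\paragraph{The weight.}
Let $\Delta(z)$ be the product of $a(z)$, $\hat A(z,0)$, $\hat A(z,1)$ and the
discriminant in $u$ of the square-free part of $\hat A$. It is a nonzero real
polynomial of degree $\cO(D^2)$. On $X=\{\Delta\neq0\}$ the roots are locally
holomorphic and omit $0$ and $1$. Let $Y$ be the compact set of
$\eps^{16}$-regular points of $\Delta$ in $\Omega$. Lemma \ref{lem:regular} gives
$|\Omega\setminus Y|\leq C\eps^4$. For $1\leq\Theta\leq1/\eps$, to be fixed below,
define
\[
\Phi_0=200^2(\Theta+2)^2\sum_{\nu=0}^{\lceil\log_2(8/\eta^2)\rceil}
\Big(8D\log|a|+\sum_{j,l}\log\big(4^\nu\eta^2+|u_j-u_l|^2\big)\Big).
\]
This function is symmetric in the roots, and it is smooth and plurisubharmonic on
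$X$. By Landau's inequality, $|a|\prod_j\max(1,|u_j|)$ is at most the Euclidean
norm of the coefficients of $\hat A(z,\cdot)$, which is $\cO((1+|z|)^D)$. Hence
$\Phi_0$ has the growth required in Lemma \ref{lem:bergman}, with
\begin{equation}\label{eq:N}
N\leq C\Theta^2LD^2.
\end{equation}
For holomorphic $h$, the Levi form of $\log(b^2+|h|^2)$ is
$b^2|dh|^2/(b^2+|h|^2)^2$. If $|h|\leq8/\eta$, one of the numbers $b=2^\nu\eta$
lies between $\max(\eta,|h|)$ and twice this value. Thus, wherever all
$|u_j-u_l|\leq8/\eta$, the Levi form of $\Phi_0$ is at least
\begin{equation}\label{eq:levi}
50^2(\Theta+2)^2\sum_{j,l}\frac{|du_j-du_l|^2}{\eta^2+|u_j-u_l|^2}.
\end{equation}

\paragraph{Holomorphic continuation.}
Continue the roots along a path in $X$ that starts in $Y$ and has $\Phi$-length
less than $2(\Theta+2)$. By \eqref{eq:levi}, each quantity
$(\eta^2+|u_j-u_l|^2)^{1/2}$ changes by a factor of at most $e^{1/25}$. In
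particular, \eqref{eq:levi} remains valid along the whole path. Let $u_j$ denote
the initial roots and $h_j$ their displacements. Minkowski's inequality gives
\begin{equation}\label{eq:displacement}
\Big(\sum_{j,l}\frac{|h_j-h_l|^2}{\eta^2+|u_j-u_l|^2}\Big)^{1/2}
\leq\frac{e^{1/25}}{25}<\frac1{20}.
\end{equation}
The term belonging to the pair $u_j,-u_j$ shows that $|h_j|\leq|u_j|/10$. Hence
the arguments of $\Lambda$ in \eqref{eq:J} stay in the sector $|\arg w|<3\pi/4$.
So \eqref{eq:J} continues holomorphically along the path, with modulus at most
$CDL\leq\eps^{-3}$.

For $\dist_\Phi(z,Y)<\Theta+2$, define $G(z)$ by continuation along a path from
$Y$ to $z$ of length less than $\Theta+2$. Two such paths combine to a path
between two points of $Y$ for which \eqref{eq:displacement} holds. By Lemma
\ref{lem:roots}, this path carries the roots in the upper half-plane to the roots
in the upper half-plane. Thus $G$ is well defined and holomorphic, and $G=J$ on
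$Y$.

\paragraph{Choice of parameters.}
Let $y\in Y$. By \eqref{eq:regular}, the ball of radius $\eps^{16}/2$ about $y$
lies in $X$, so the roots are holomorphic there. Schottky's theorem states that a
holomorphic function $h$ on the unit disc omitting $0$ and $1$ satisfies
$\log_+|h(w)|\leq C(1+\log_+|h(0)|)$ for $|w|\leq1/2$. Together with Cauchy's
estimate, it gives $|u_j|+|\nabla u_j|\leq\eps^{-C}$ on the ball of radius
$\eps^{16}/8$. Using \eqref{eq:zerofree} for $a$, we see that the gradient and
the Levi form of $\Phi$ are bounded by $\eps^{-C}$ on this ball, uniformly in
$\Theta\leq1/\eps$.

Lemma \ref{lem:bergman}(ii) therefore applies with $M=\eps^{-3}$ and
$\varrho=\eps^{C_1}$, where $C_1$ does not depend on $\Theta$. Take $\Theta=C_2L$
with $C_2$ large. We obtain $R$ with $|R-J|\leq\eps$ on $Y$ and
$|R-J|\leq2\eps^{-3}$ on $\Omega$. Hence $\|R-J\|_1\leq C\eps$. By \eqref{eq:N},
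the degree is $\cO(n^2L^5)$.
\end{proof}

The lower bounds use the following smooth version of the ridge described in the
introduction.

\begin{lemma}\label{lem:ridge}
For every large $n$ there is a smooth function $F_n$ on $[0,1]\times[0,\infty)$
with the following properties. The constants do not depend on $n$, $l$ or
$\delta$.
\begin{itemize}
\item[(i)] $F_n(x,t)=0$ for $t\geq4$, and $F_n(x,t)=h_n(x)$ for $t\leq1$, where
$h_n$ takes the values $1$ and $-1$ alternately at $cn^2$ or more points.
\item[(ii)] $|\partial_x^i\partial_t^jF_n|\leq Cn^{2i+j}$.
\item[(iii)] For $s,l,\delta>0$, the function
$(\partial_x^i\partial_t^jF_n)(x,y/\delta)$ on $[0,1]^2$ has error
$E_l\leq Cn^{2i+j}(\nu/l)^s$, where $\nu=n^2$ if $j=0$ and $\nu=n$ if $j\geq1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi(x)=\frac52+\frac12T_n(x/2)$. On $[0,1]$ it traverses $[2,3]$ at least
$cn$ times, and $|\xi^{(i)}|\leq Cn^i$. Take an even
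$\psi\in\cC_c^\infty(-1,1)$ with $\int\psi(v)\cos v\dx v=1$, and put
\[
F_n(x,t)=\int_{n(t-\xi(x))}^\infty\cos(n\xi(x)+v)\,\psi(v)\dx v.
\]
Then (i) holds with $h_n=\cos(n\xi)$, and (ii) follows from the chain rule. For
$j=0$, (iii) is Jackson's theorem in the variables $x$ and
$t/(1+t)=y/(\delta+y)$.

For $j\geq1$ we use $\partial_tF_n=-n\cos(nt)\,\psi(n(t-\xi(x)))$. It shows that
$n^{-2i-j}\partial_x^i\partial_t^jF_n$ is a sum of boundedly many products
\[
P(x)\cdot\chi(t)\cos(nt+c')\cdot\psi^{(m)}\big(n(t-\xi(x))\big).
\]
Here $P$ is a polynomial of degree $\cO(n)$ with $|P|\leq C$ on $[0,1]$, and
$\chi$ is a fixed cutoff equal to $1$ on $[0,4]$. The last two factors are
approximated with degree $l$ and error $C(n/l)^s$, by Jackson's theorem in
$t/(1+t)$ and by Remark \ref{rem:classical}(a), respectively. This proves (iii)
for $l\geq Cn$. For smaller $l$ it follows from (ii).
\end{proof}

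We will add up such functions by means of the following observation. If
$E_l(g_j)\leq Cl^{-s}$ for all $j$ and all $l>0$, and $\|g_j\|_\infty\leq C$, then
\begin{equation}\label{eq:sum}
E_l\Big(\sum_{j\geq1}2^{-j}g_j\Big)
\leq\sum_{j\geq1}2^{-j}E_{l/(2j^2)}(g_j)\leq C'l^{-s}.
\end{equation}

\section{Main result}
In this section, constants may depend on the function under consideration and on
the fixed exponents.

\subsection{Antiderivatives}\label{sub:anti}

\begin{theorem}\label{thm:anti}
Let $d\geq2$, $s>0$ and $s^*=\min(s,(s+1)/2)$. Let $g$ be H\"older continuous on
$\Omega$ with $E_n(g)=\cO(n^{-s})$, and put $G(x',x_d)=\int_0^{x_d}g(x',t)\dx t$.
Then
\[
E_n(G)=\cO(n^{-s^*}\log^Cn).
\]
Moreover, there is such a function $g$ for which $E_n(G)=\cO(n^{-\sigma})$ fails
for every $\sigma>s^*$.
\end{theorem}
\begin{proof}
Let $N$ be a large power of $2$. Taking differences of approximants, we write
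$g=\sum_{2^i\leq N}r_i+\cO(N^{-s})$ with $r_i\in\cR_{2^{i+1}}$ and
$\|r_i\|_\infty\leq C2^{-is}$. The antiderivative of $r_i$ is
$\int_0^1x_d\,r_i(x',tx_d)\dx t$. We approximate it by Lemma \ref{lem:int} with
$\eps=N^{-A}$, using (i) if $2^i\leq\sqrt N$ and (ii) with $m=N/2^i$ otherwise.
The sum is a rational function $G+e_1+e_2$ of degree $\cO(N\log^6N)$, with
$\|e_2\|_1\leq CN^{-A}$ and
\[
\|e_1\|_\infty\leq CN^{-s}+\frac{C\log N}N\sum_{\sqrt N<2^i\leq N}2^{i(1-s)}
\leq CN^{-s^*}\log^2N.
\]
We have $G\in\cH^\beta$ for some $\beta>0$. Lemma \ref{lem:smooth} with $k=0$ and
$\delta=N^{-s/\beta}$ proves the upper bound, provided that $A$ is large enough.

For optimality, let first $s>1$. With $n_j=2^{j^2}$, put
\[
g(x)=\sum_{j\geq j_0}2^{-j}n_j^{-s-1}(\partial_tF_{n_j})(x_1,5^jx_d).
\]
Lemma \ref{lem:ridge}(ii) gives $g\in\cH^{1/3}$. Lemma \ref{lem:ridge}(iii) and
\eqref{eq:sum} give $E_l(g)\leq Cl^{-s}$. The $j$-th term is supported in
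$5^{-j}\leq x_d\leq4\cdot5^{-j}$, so
\[
G(x',5^{-j})-G(x',4\cdot5^{-j})=10^{-j}n_j^{-s-1}h_{n_j}(x_1).
\]
If $\|G-R\|_\infty<\frac1210^{-j}n_j^{-s-1}$, then the same difference of $R$ has
at least $cn_j^2$ sign changes in $x_1$. Hence
$E_{c'n_j^2}(G)\geq n_j^{-s-1-o(1)}$, as required.

For $s\leq1$, take the H\"older continuous function
$g(x)=\sum_j3^{-js}T_{3^j}(2x_1-1)$. Then $E_n(g)\leq Cn^{-s}$ and $G(x',1)=g$.
The tail starting at index $j$ alternates at $3^j+1$ points with amplitude at
least $3^{-js}$. Counting sign changes again gives $E_{3^{j-1}}(G)\geq3^{-js}$.
\end{proof}

\begin{remark}[Squaring of the degree]
In Lemma \ref{lem:int}(i), the factor $n^2$ cannot be replaced by $n^a$ with
$a<2$. Otherwise the proof above would give every exponent below $s/a$, which is
false for large $s$.
\end{remark}

\subsection{Approximation in the $\cC^k$-norm}\label{sub:ck}
For $k\geq1$ and $f\in\cC^k(\Omega)$, we compare the exponents of separate and
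simultaneous approximation,
\begin{align*}
s_k(f)&=\sup\{s\geq0:E_n(\partial^\alpha f)=\cO(n^{-s})
\text{ for all }|\alpha|\leq k\},\\
\sigma_k(f)&=\sup\{\sigma\geq0:E_n^k(f)=\cO(n^{-\sigma})\}.
\end{align*}
Differentiating an approximant shows that $\sigma_k(f)\leq s_k(f)$.

\begin{theorem}\label{thm:ck}
Let $k\geq1$, $\beta>k$ and $\theta=\max(1/2,\,1-k/\beta)$.
\begin{itemize}
\item[(a)] If $d=1$, then $\sigma_k(f)=s_k(f)$ for every $f\in\cC^k(\Omega)$.
\item[(b)] In every dimension, each $f\in\cH^\beta$ satisfies
\[
\sigma_k(f)\geq\theta\,s_k(f)-3k.
\]
\item[(c)] If $d\geq2$ and $s\geq\beta$, there is $f\in\cH^\beta$ with
$s_k(f)\geq s$ and
\[
\sigma_k(f)\leq\max\Big(\frac s2,\,(s+k)\Big(1-\frac k\beta\Big)\Big)+\frac k2
\leq\theta s+\frac{3k}2.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
We use the theorem of Peller and Semmes \cite[Chapter 6]{Peller}, \cite{Semmes}.
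For every $p>0$, a rational function $g$ of degree $n$ that is bounded on $\R$
has quasi-norm at most $C_pn^{1/p}\|g\|_{L^\infty(\R)}$ in the Besov space
$\dot B^{1/p}_{p,p}(\R)$. Let $\psi$ be the Meyer wavelet and $p<1$. By the
wavelet characterization of this space \cite{FJW},
\[
g(x)=c_0+\sum_{j,l\in\mathbb Z}c_{jl}\,\psi(2^jx-l),\qquad
\|(c_{jl})\|_{\ell^p}\leq C_pn^{1/p}\|g\|_{L^\infty(\R)}.
\]

Let $0<s<s_k(f)$, and let $r\in\cR_n$ approximate $f^{(k)}$ with error
$Cn^{-s}$. So does $g=r/(1+n^{-s}r^2)$, which is bounded by $n^{s/2}$ on $\R$.
Fix $a>0$ and keep the $m=\lceil n^{1+a}\rceil$ largest coefficients of $g$. The
others have $\ell^1$-norm at most $C_pm(n/m)^{1/p}n^{s/2}$, which is
$\cO(n^{-s})$ for small $p$.

We have $\psi=\Psi^{(k)}$ for a Schwartz function $\Psi$. Let $\Psi_n$ be its
approximant of degree $n^a$ from Remark \ref{rem:classical}(a). Put
$R=c_0x^k/k!+\sum c_{jl}2^{-jk}\Psi_n(2^jx-l)$, with the sum over the retained
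terms. Then $R$ has degree $\cO(n^{1+2a})$ and
$\|R^{(k)}-f^{(k)}\|_\infty\leq Cn^{-s}$. Adding a polynomial of degree less than
$k$ gives the same bound in $\cC^k$. Since $a$ is arbitrary, (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
Let $0<s<s_k(f)$. Lemma \ref{lem:smooth} with $\delta=N^{-s/\beta}$ gives
$\sigma_k(f)\geq s(1-k/\beta)-k$. It remains to prove, for large $n$ and
$\eps=n^{-s}$, that
\begin{equation}\label{eq:goal}
E^k_{Cn^2\log^7n}(f)\leq Cn^{6k}\eps\log^Cn.
\end{equation}
For this we may assume $\beta<k+1$. Choose $v_\alpha=p_\alpha/q\in\cR_{Cn}$, with
a common denominator, such that $\|v_\alpha-\partial^\alpha f\|_\infty\leq C\eps$
for $|\alpha|=k$.

The $v_\alpha$ need not be the derivatives of one function, so they cannot simply
be integrated. Instead, at each scale we select nearby points at which they vary
slowly, and we expand $f$ about these points. The difference between two
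consecutive expansions is smooth, and up to a small error it is a combination of
line integrals of the $v_\alpha$.

\paragraph{Selection of base points.}
Put $\delta_j=2^{-j}$, $\tau_j=c_1\delta_jn^{-3}$ and $\mu_j=\tau_jn^{-1/2}$ for
$0\leq j\leq J$. Here $J=\cO(\log n)$ is chosen so that
$n^{8k}\delta_J^{\beta-k}\leq\eps$. With $P=(q,(p_\alpha)_\alpha)$, define
\[
\kappa_j=\frac{|P|^2}{\sum_{i\geq0}\tau_j^{2i}|\nabla^iP|^2}\in\cR_{Cn}.
\]
By Leibniz' rule and the Cauchy--Schwarz inequality, the derivatives
$\partial^\gamma$ of both numerator and denominator are bounded by
$(2/\tau_j)^{|\gamma|}$ times the denominator. Hence $0<\kappa_j\leq1$ and
$|\partial^\gamma\kappa_j|\leq C\tau_j^{-|\gamma|}$ on $\Omega$. At points that
are $2\tau_j$-regular for $P$, we have $\kappa_j\geq3/4$.

Call $y\in\Omega$ \emph{good} at level $j$ if $\kappa_j(y)\geq1/4$. A good point
is $\tau_j/2$-regular. Since $|P|\leq Cq$ on $\Omega$, \eqref{eq:regular} shows
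that all $v_\alpha$ are holomorphic and bounded by $C$ on the complex ball of
radius $c\tau_j$ about a good point.

Choose $h_1,\dots,h_M$ independently and uniformly in $[1/4,3/4]^d$, and put
\[
a_{ji}(x)=(1-\delta_j)x+\delta_jh_i.
\]
If $c_1$ is small, Lemma \ref{lem:regular} shows that
$\kappa_j(a_{ji}(x))\geq3/4$ with probability at least $1/2$, for each $j,i,x$.
Take a union bound over $j$ and over a $c\tau_J$-net of $\Omega$, which has
$n^{\cO(1)}$ points. It follows that we can fix $M=\cO(\log n)$ points $h_i$ such
that $\max_i\kappa_j(a_{ji}(x))\geq1/2$ for all $j\leq J$ and $x\in\Omega$. With
$\nu=\lceil s\log_2n\rceil$, define
\[
\chi_{ji}(x)=\frac{\kappa_j(a_{ji}(x))^\nu}{\sum_{i'}\kappa_j(a_{ji'}(x))^\nu}.
\]
For each $j$ this is a rational partition of unity of degree $\cO(n\log^2n)$,
with $|\partial^\gamma\chi_{ji}|\leq C(M\nu/\tau_j)^{|\gamma|}
\leq C\mu_j^{-|\gamma|}$. Moreover, $\chi_{ji}(x)\leq\eps$ unless $a_{ji}(x)$ is
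good at level $j$.

\paragraph{Smooth expansions.}
Let $\phi$ be smooth and supported in the unit ball, with integral $1$ and
vanishing moments of orders $1,\dots,k+\lceil2s\rceil$. Put
$f_j(y)=\int f(y+\mu_ju)\phi(u)\dx u$. This is defined near the points
$a_{ji}(x)$, whose distance from $\partial\Omega$ is at least $\delta_j/4$. Let
$\cT_y$ denote the Taylor polynomial of degree $k$ at $y$, and put
\[
U_j(x)=\sum_i\chi_{ji}(x)\,(\cT_{a_{ji}(x)}f_j)(x).
\]
Since $a_{0i}=h_i$ is constant, $U_0$ is a polynomial of degree at most $k$.

With the $\chi_{ji}$ fixed, the map $f\mapsto U_j$ is linear, reproduces
polynomials of degree $k$, and uses only values of $f$ within $C\delta_j$ of $x$.
Applying it to $f-\cT_{x_0}f$ gives, for every $\gamma$ and $x_0\in\Omega$,
\[
|\partial^\gamma(U_j-\cT_{x_0}f)(x_0)|
\leq CM(\delta_j/\mu_j)^k\mu_j^{-|\gamma|}\delta_j^\beta
\leq Cn^{4k}\mu_j^{-|\gamma|}\delta_j^\beta.
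\]
Consequently, with $g_j=U_j-U_{j-1}$ and any fixed integer $B>k$,
\begin{equation}\label{eq:gj}
\|f-U_J\|_{\cC^k}\leq C\eps,\qquad |g_j|_B\leq Cn^{4k}\mu_j^{-B}\delta_j^k.
\end{equation}

\paragraph{Reduction to line integrals.}
Let $a=a_{ji}(x)$ and $|\alpha|\leq k$. Since $f\in\cC^k$, we have
$|\partial^\alpha(f_j-f)(a)|\leq C\mu_j^{k-|\alpha|}$. If $a$ is good, this
improves to
\[
|\partial^\alpha(f_j-f)(a)|\leq C\eps\,\mu_j^{k-|\alpha|}.
\]
Indeed, $(\mu_j/\tau_j)^{2s}=\eps$. So on the real ball of radius $\mu_j$ about
$a$, each $k$-th derivative $\partial^\gamma f$ is within $C\eps$ of the Taylor
polynomial of $v_\gamma$ of degree $\lceil2s\rceil$. By Taylor's formula with
integral remainder, $\partial^\alpha f$ is then within
$C\eps\mu_j^{k-|\alpha|}$ of a polynomial of degree at most $k+\lceil2s\rceil$ on
this ball. Such polynomials are reproduced by $\phi$.

The base points that are not good have weight at most $\eps$. Hence
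\[
U_j(x)-f(x)=\sum_i\chi_{ji}(x)\big((\cT_{a_{ji}(x)}f)(x)-f(x)\big)
+\cO(M\eps\delta_j^k).
\]
Furthermore,
\[
(\cT_af)(x)-f(x)=\sum_{|\alpha|=k}\frac{(x-a)^\alpha}{\alpha!}
\int_0^1k(1-t)^{k-1}\big(v_\alpha(a)-v_\alpha(a+t(x-a))\big)\dx t
+\cO(\eps\delta_j^k).
\]
For $a=a_{ji}(x)$, the integrands are bounded rational functions of $(x,t)$ of
degree $\cO(n)$. Apply Lemma \ref{lem:int}(i) to them, with accuracy a
sufficiently high power of $1/n$, and subtract the formulas for $j$ and $j-1$.
For any fixed $A$ we obtain a rational function $g_j+e_1+e_2$ of degree
$N=\cO(n^2\log^6n)$ with
\[
\|e_1\|_\infty\leq C\eps\delta_j^k\log n,\qquad\|e_2\|_1\leq n^{-A}.
\]

\paragraph{Approximation rate.}
Apply Lemma \ref{lem:smooth} to $g_j$, with smoothness $B\geq8k+2s$ and
$\delta=\mu_jn^{-1/2}=c_1\delta_jn^{-4}$. By \eqref{eq:gj},
$\delta^B|g_j|_B\leq C\eps\delta_j^k$. Since $\delta_J\geq n^{-C}$, the term
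containing $e_2$ satisfies the same bound if $A$ is large. Therefore
\[
E^k_{CN}(g_j)\leq C\Big(\frac{Nn^4}{\delta_j}\Big)^k\eps\delta_j^k\log n
\leq Cn^{6k}\eps\log^Cn.
\]
Since $f=U_0+\sum_{j=1}^Jg_j+(f-U_J)$, we obtain \eqref{eq:goal}. Thus
$\sigma_k(f)\geq s/2-3k$, which completes the proof of (b).
\end{proof}

\begin{proof}[Proof of (c)]
It suffices to take $d=2$, since additional variables can be ignored in the
construction and frozen in the lower bound. For large $n$ put
\[
N=n^2,\quad b=\min\big(N^{(s+k)/\beta},N^{1+s/(2k)}\big)\geq N,\quad
\delta=\frac nb,\quad f_n(x,y)=N^{-s-k}F_n(x,y/\delta).
\]
Lemma \ref{lem:ridge}(ii) gives
$|\partial^\alpha f_n|\leq CN^{-s-k}b^{|\alpha|}$, so the $f_n$ are bounded in
$\cH^\beta$. For $|\alpha|\leq k$, Lemma \ref{lem:ridge}(iii) gives
\[
E_l(\partial^\alpha f_n)\leq CN^{-s-k}\max\big(N^{k+s},b^kn^s\big)\,l^{-s}
\leq Cl^{-s}.
\]
Choose $n_j\geq2^{j^2}$ so that the corresponding widths satisfy
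$(4k+1)\delta_1\leq1$ and $(4k+1)\delta_{j+1}\leq\delta_j$. Then
$f=\sum_j2^{-j}f_{n_j}$ belongs to $\cH^\beta$, and $s_k(f)\geq s$ by
\eqref{eq:sum}.

Consider the difference operator
\[
\mathcal D_je(x)=\sum_{i=0}^k(-1)^i\binom ki\,e\big(x,(1+4i)\delta_j\big),
\qquad|\mathcal D_je|\leq(4\delta_j)^k\|e\|_{\cC^k}.
\]
At its nodes, the terms of $f$ before the $j$-th do not depend on $y$, and the
terms after it vanish. Hence $\mathcal D_jf=2^{-j}N_j^{-s-k}h_{n_j}$. For
$R\in\cR_l$, the function $\mathcal D_jR$ has at most $(k+1)l$ sign changes.
Lemma \ref{lem:ridge}(i) therefore implies
\[
E^k_{cN_j}(f)\geq2^{-j}N_j^{-s-k}(4\delta_j)^{-k}
=N_j^{-k/2-o(1)}\min\big(N_j^{-(s+k)(1-k/\beta)},N_j^{-s/2}\big).\qedhere
\]
\end{proof}

\subsection{Neural networks and physical law learning}\label{sub:nets}
For the activation $\max(x,0)^2$, a $\cC^1$-error smaller than any power of $1/n$
is proved in \cite{HM}. Lemma \ref{lem:smooth} gives, with different
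approximants, Newman's rate for all rectified powers and for whole networks.

\begin{corollary}
Let $f$ be a fixed feed forward network on $\Omega$ with activation
$\max(x,0)^p$, where $p\geq1$ is an integer. Then
$E_n^{p-1}(f)\leq Ce^{-c\sqrt n}$.
\end{corollary}
\begin{proof}
We have $f\in\cH^p$. Summing over activation patterns, we can write $f$ almost
everywhere as a polynomial in $x$ and in the signs of finitely many nonzero
polynomials $Q_i$, with $|Q_i|\leq1$ on $\Omega$. By \cite{Newman}, for large $n$
there are rational $r_n$ of degree at most $n$ with
$\big||w|-wr_n(w)\big|\leq3e^{-\sqrt n}$ on $[-1,1]$. The function
$2r_n/(1+r_n^2)$ is bounded by $1$, and it is within $Ce^{-\sqrt n/2}$ of the
sign function for $e^{-\sqrt n/2}\leq|w|\leq1$. The set $\{|Q_i|<\eta\}$ has
measure at most $C\eta^c$ in $\Omega$. Substitution therefore gives degree
$\cO(n)$ and $L^1$-error $Ce^{-c\sqrt n}$. Now apply Lemma \ref{lem:smooth} with
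$k=p-1$, $\beta=p$ and $\delta=e^{-c'\sqrt n}$ for small $c'$.
\end{proof}

\begin{remark}[Potentials and forces]
For $k=1$, think of $f$ as a potential and of its gradient as a force field.
Theorem \ref{thm:ck} compares fitting the components separately with fitting them
by the gradient of one rational function, such as a rational layer of the
symbolic networks discussed in \cite{HM}. When $s$ is large and $\beta\leq2$, the
second task can require essentially the square of the degree needed for the
first, and it never requires essentially more. A loss also occurs in each of the
classes $\cH^\beta$, $\beta>2$, considered in \cite{HM}.
\end{remark}

\section{Conclusions}
The failure of closure under integration does not affect the exponent of rational
approximation in one variable, but it does in two or more. We have found the
exact exponent for antiderivatives, and the exponent in the $\cC^k$-norm up to an
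additive constant that depends only on $k$.

The value of this constant remains open. In particular, Theorem \ref{thm:ck}(b)
gives no information when $\theta s_k(f)\leq3k$. It is also open whether, in
several variables, H\"older continuity of the highest derivatives can be weakened
to continuity.

\end{document}
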